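# Range Partitioning with Changing Heights: The Trade-off between Ranges and Data Movement

Claude

*Autonomous unpublished manuscript*

**Abstract** – An arbitrary-height range partitioning gives each of $k$ machines a prescribed fraction of an ordered dataset, within relative error $\epsilon$. We ask how much data must change machines when these fractions change over time and the number of ranges is limited. The overhead is the data moved per unit of change in the heights.

With $2k$ ranges the optimal overhead is $\Theta(\log\log\min(k,1/\epsilon))$. More generally, with $k+s$ ranges and $s+1\ge\epsilon k$, it is

$$\Theta\left(\frac{k}{s+1}+\log\left(2+\frac{\log\min(k,1/\epsilon)}{\log(2+s/k)}\right)\right).$$

This covers every $s$ when the heights must be met exactly. The upper bound is attained by a deterministic online algorithm and does not depend on the smallest height. The lower bound holds even if all changes are known in advance. For heights within a factor of two of uniform we determine the overhead for all $k$, $s$ and $\epsilon$. With one range per machine it is then $\Theta(\min(k,1/\epsilon))$.

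## 1. INTRODUCTION

Parallel systems divide ordered data among machines by cutting the key space into ranges. Vasudevan and Vojnović [14] studied how to estimate such a partitioning from a sample when machine $i$ should receive a prescribed fraction $p_i$ of the data, its *height*. One of their reasons for unequal heights is that machines are shared with other applications. Heights of this kind do not stay fixed, and each adjustment sends data across the network. This leads to the following question.

> **(Q)** How much data must be moved to follow changing heights, if the partitioning may use only a given number of ranges?

**The direct and the indirect method.** The two methods compared in [14] behave very differently here. The direct method gives each machine one range. If the machines are kept in a fixed order, a transfer from the first to the last shifts every separator, so the overhead is of order $k$. The indirect method builds a fine equi-height histogram and groups its bins. If bins may be handed over individually, its overhead is constant. However, it uses about $1/(\epsilon\min_i p_i)$ bins, each of which may become a separate range. We determine what can be achieved between these extremes.

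**Summary of Results.** Let $K=\min(k,1/\epsilon)$.

• We give a deterministic online algorithm for any budget of $k+s$ ranges (Theorem 3.1). Its overhead is $O(\log\log K)$ already for $s=k/\log\log K$.

• We show that this double logarithm is necessary, even offline and even with $k\,\mathrm{polylog}\,K$ ranges (Theorem 4.1). Constant overhead requires $kK^{\Omega(1)}$ ranges, and that many suffice.

• We show that the overhead is also $\Omega(\min(k/(s+1),1/\epsilon))$, however the machines are reordered (Theorem 4.2). The bounds match for arbitrary heights when $s+1\ge\epsilon k$, and for near-uniform heights always (Corollary 4.1).

• We show that all separators can be taken from a single random sample, of the size that suffices for the static problem (Theorem 5.1).

**Outline of the Paper.** Section 2 reviews earlier work. Section 3 gives the model and the algorithms, Section 4 the lower bounds, and Section 5 the sampling result. Section 6 concludes. Proofs not given in the text are in the Appendix.

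## 2. RELATED WORK

The error criterion is due to Chaudhuri, Motwani and Narasayya [6] and was extended to arbitrary heights in [14]. Both papers treat a single static partitioning.

The closest dynamic result is that of Ganesan, Bawa and Garcia-Molina [8]. They keep one range per machine while data is inserted and deleted, and hold the loads within a constant factor of each other at constant amortized cost. Consistent hashing [10] and its weighted variants [5] adapt to changes with little movement by randomizing the placement. Random slicing [11] meets arbitrary heights with minimal movement, but its number of intervals grows with the number of changes. Systems such as Slicer [1] trade movement against the size of the range table heuristically. We know of no earlier tight trade-off between these two quantities, and of no super-constant lower bound when machines may hold several ranges.

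In memory reallocation [4, 7, 9], contiguous objects are inserted into and deleted from a memory with a fraction $\epsilon$ of free space. Jin [9] achieves expected overhead polylogarithmic in $1/\epsilon$ and proves a logarithmic lower bound. The costs there are different from ours: shifting an object costs its whole size, whereas shifting a range costs only the data that changes owner. Bender et al. [3] limit the total number of fragments, as we do, but their objects never move.

Several of our tools have precedents. Trees with doubly exponential fan-in appear in Valiant's algorithm for the maximum [13], and rounding with hysteresis is folklore. Adding up costs over a tree of time intervals follows Pătraşcu and Demaine [12]. Two nearly equal sizes are used for lower bounds in [7, 9].

## 3. REPARTITIONING WITH FEW RANGES

We identify keys with their normalized ranks in $[0,1)$ and write $|\cdot|$ for length. Throughout, $k\ge2$ and $s\ge0$ are integers, $0\le\epsilon\le1/4$, and logarithms are binary. A *height vector* $P=(p_1,\dots,p_k)$ has positive entries that sum to one.

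DEFINITION 3.1. *A layout is a piecewise constant map $\varphi:[0,1)\to\{1,\dots,k\}$. Its ranges are its maximal intervals of constancy, and the load of machine $i$ is $q_i=|\varphi^{-1}(i)|$. It is feasible for $P$ if it has at most $k+s$ ranges and $|q_i-p_i|\le\epsilon p_i$ for every $i$.*

Let $d(\varphi,\varphi')$ be the length of the set where $\varphi\ne\varphi'$. For a vector $x$ that depends on time, let $\mathrm{var}(x)=\sum_t\|x(t)-x(t-1)\|_1$.

DEFINITION 3.2. *A schedule is a finite sequence of height vectors $P(0),P(1),\dots$, and $V=\mathrm{var}(P)$ is its variation. Layouts $\varphi_t$ feasible for $P(t)$ have overhead $\sum_t d(\varphi_{t-1},\varphi_t)/V$. A schedule is moderate if all its heights lie in $[1/(2k),2/k]$.*

An online algorithm chooses $\varphi_t$ knowing only $P(0),\dots,P(t)$. Its overhead is the supremum over schedules. With the convention $1/0=\infty$, we set

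$$K=\min(k,1/\epsilon),\qquad r=2+s/k,\qquad \Lambda=\log(2+\log_rK).$$

All implied constants are absolute.

THEOREM 3.1. *For all $k,s,\epsilon$ there is a deterministic online algorithm with overhead $O(k/(s+1)+\Lambda)$.*

The algorithm settles the coarse part of a change by handing over whole intervals. It passes the rounding error to a hub by sliding one separator. Hubs are few, so they can afford much smaller intervals, and they settle among themselves in the same way. The fan-in is roughly squared from one level to the next, while the costs of the levels only add up.

We need three lemmas, which are proved in the Appendix.

LEMMA 3.1 (ROUNDING). *Let $w>0$, and let $Y(t)$ be vectors with coordinate sum zero and $Y(0)=0$. One can maintain online vectors $Z(t)$ of integer multiples of $w$, with coordinate sum zero and $Z(0)=0$, such that $\|Y-Z\|_\infty\le2w$ and $\mathrm{var}(Z)\le2\,\mathrm{var}(Y)$.*

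A *strip* is a piecewise constant map $\psi$ from an interval $[0,\ell)$ to the machines. Its *pieces* are its maximal intervals of constancy. We extend strips by a blank symbol beyond their ends, so that $d(\psi,\psi')$ is always defined. If two strips list the same $f$ items in the same order, with nonnegative length vectors $x$ and $x'$, then each right endpoint differs by at most $\|x-x'\|_1$. Hence

$$d(\psi,\psi')\le f\,\|x-x'\|_1. \tag{1}$$

Let $T$ be a finite union of intervals with $|T|=\ell$. To *pour* $\psi$ into $T$ is to give each $z\in T$ to machine $\psi(|T\cap[0,z)|)$.

LEMMA 3.2 (POURING). *Pour $\psi$ into $T$ and $\psi'$ into $T'$, where $\psi'$ has at most $f$ pieces. The points of $T\cap T'$ whose two owners differ have total length at most $d(\psi,\psi')+2f|T\triangle T'|$.*

LEMMA 3.3 (GROUPING). *Let $n\le k$, $g=\lceil k/n\rceil$ and $\tau=1/(8n)$. One can maintain online $n$ strips called tokens and $n$ strips called remainders, with the following properties.*

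*(a) The total length labelled $i$ is $p_i$.*

*(b) Each strip has at most $g$ pieces, and there are at most $k+n$ pieces in all.*

*(c) Each token has length $\tau$, and any subinterval of it of length $H$ meets at most $4kH+2$ pieces.*

*(d) The distances between successive versions of the strips sum to $O(gV)$. The vector of remainder lengths has variation $O(V)$.*

PROOF OF THEOREM 3.1. If $s<1200$, lay the machines out exactly, in a fixed order. By (1) the overhead is at most $k=O(k/(s+1))$.

Otherwise, let $n\ge2$ be the largest power of two that is at most $\min(k,s/600)$. Let $b\ge2$ be the largest power of two that is at most $s/(300n)$. Then $g=O(1+k/s)$ and $r\le2+600b\le b^{11}$. Apply Lemma 3.3 with this $n$.

*The forest.* For $j\ge0$ define

$$m_j=2b^{2^j},\qquad H_j=\tau2^{-j},\qquad w_j=\frac{H_j}{16m_j},$$

and let $n_0=n$ and $n_{j+1}=\max(1,n_j/m_j)$. Let $J$ be the least $j\ge1$ with $n_j=1$ or $8m_j\epsilon\ge1$. If $j\ge1$ and $b^{2^j}\ge K$, then $8m_j\epsilon\ge1$ or $n_{j+1}=1$. Hence $J=O(\Lambda)$.

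Fix a forest with $n_j$ nodes on level $j$, for $0\le j\le J$, in which each node of level $j+1$ has $n_j/n_{j+1}\le m_j$ children. Nodes of level 0 are *leaves*, and the others are *hubs*.

There are fewer than $n$ hubs, so we can assign a different token to each. The strip of a level-$j$ hub is the initial part of its token, of length $H_j$. The strip of leaf $a$ is the unused part of token $a$, followed by remainder $a$. Its length $y_a$ is at least $\tau/2$. The sum of the $y_a$ is constant, and $\mathrm{var}(y)=O(V)$. A strip of level $j$ has at most $f_j$ pieces, where

$$f_0=2g,\qquad f_j=g2^{-j}+2\quad(j\ge1). \tag{2}$$

For a node $v$, let $Y_v(t)$ be the sum of $y_a(t)-y_a(0)$ over the leaves in its subtree. On each level these numbers sum to zero and have variation at most $\mathrm{var}(y)$. Apply Lemma 3.1 separately on each level $j$, with $w=w_j$. This gives numbers $Z_v$ and errors $\rho_v=Y_v-Z_v\in[-2w_j,2w_j]$. If $n_J=1$, the root has $Y_v=Z_v=\rho_v=0$.

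*The territories.* Each node $v$ owns a set $T_v\subseteq[0,1)$ built from three kinds of fixed intervals.

1. Each node $v$ of level $j<J$ has a *joint* of length $4w_j$. It owns the left part, of length $2w_j+\rho_v$, and its parent owns the rest.
2. Each leaf $a$ permanently owns an interval of length $y_a(0)\bmod w_0$.
3. Nodes of level $j$ own whole *cells* of length $w_j$.

At time 0 we give each node as many cells as make $|T_v|$ equal to the length of its strip. This number is an integer, since $H_j$ and $w_{j-1}$ are multiples of $w_j$. All these intervals have total length 1, and we place them side by side once and for all. Afterwards, the total length of the cells of $v$ is to be

$$c_v(t)=c_v(0)+Z_v(t)-\sum_{u\text{ child of }v}Z_u(t). \tag{3}$$

Adding the changes in the joints, and using $Y_v=\sum_uY_u$ at hubs, we obtain

$$|T_v|=\begin{cases}y_v&\text{on level }0,\\ H_j&\text{on level }0<j<J,\\ H_J-\rho_v&\text{on level }J.\end{cases}$$

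We check that (3) can be realized. It is a multiple of $w_j$, and its sum over a level is constant. It is also nonnegative at all times, including time 0. Indeed, outside its cells a leaf owns at most $5w_0\le\tau/2$, and a hub owns at most

$$4w_j+4w_{j-1}m_{j-1}=4w_j+H_j/2\le H_j-2w_j.$$

So in each step we can hand cells from the nodes where $c_v$ falls to the nodes of the same level where it rises.

On each level, $Z$ has variation at most $2\,\mathrm{var}(y)$ and $\rho$ has variation at most $3\,\mathrm{var}(y)$. The changes of the level-$j$ territories involve only levels $j$ and $j-1$. Therefore

$$\sum_t\ \sum_{v\text{ on level }j}|T_v(t)\triangle T_v(t-1)|\le10\,\mathrm{var}(y)=O(V). \tag{4}$$

*The layout.* Pour each node's strip into its territory. On level $J$, first rescale the strip by the factor $1-\rho_v/H_J$. This factor equals 1 if $n_J=1$. Otherwise it differs from 1 by at most $1/(8m_J)\le\epsilon$. By Lemma 3.3(a), every load is within $\epsilon p_i$ of $p_i$.

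*The number of ranges.* The strips have at most $k+2n$ pieces. Joints and permanent intervals contribute at most $5n$ intervals to the territories. There are at most $1/w_0=256bn$ cells on level 0.

If $j\ge1$ and $n_j>1$, then $n_j=n2^{-j}b^{1-2^j}$. So level $j$ has at most $n_jH_j/w_j=32bn2^{-j}$ cells. If $n_J=1$, the cells of the root never change hands, and we place them together as one interval.

Pouring $f$ pieces into $e$ intervals creates fewer than $e+f$ ranges. The total is therefore at most $k+7n+1+288bn\le k+300bn\le k+s$.

*The movement.* Consider one step, and mark new values with primes. A point that leaves node $v$ lies in $T_v\triangle T_v'$. For points that stay, we use Lemma 3.2. By (1), the rescaled strips on level $J$ are at distance at most $2d(\psi_v,\psi_v')+f_J|T_v\triangle T_v'|$, where $\psi_v$ is the strip before rescaling. Thus

$$d(\varphi,\varphi')\le\sum_{j=0}^J\ \sum_{v\text{ on level }j}\Big(2d(\psi_v,\psi'_v)+4f_j|T_v\triangle T'_v|\Big).$$

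Sum over time. By Lemma 3.3(d), (2) and (4), the total is $O(gV)+O(V)\sum_jf_j=O((g+J)V)$. □

REMARK 3.1. *Each level rounds the true subtree sums $Y_v$, and not the errors of the level below. Rounding the errors could multiply the variation by a constant at each level, which would only give a polylogarithmic bound.*

### 3.1 One Range per Machine

For moderate schedules, the tolerance can take the place of spare ranges.

THEOREM 3.2. *For $\epsilon>0$ and $s=0$ there is a deterministic online algorithm with overhead $O(1/\epsilon)$ on moderate schedules.*

## 4. LOWER BOUNDS

Both bounds below hold for every sequence of feasible layouts, so neither randomization nor knowledge of the future helps. The schedules can be repeated forwards and backwards, so allowing an additive constant in the cost does not help either.

### 4.1 The Double Logarithm

THEOREM 4.1. *For all $k,s,\epsilon$ there is a moderate schedule on which every sequence of feasible layouts has overhead $\Omega(\Lambda)$.*

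A single machine may border all the others, so no argument based on the diameter of the adjacency graph can prove this. Our schedule makes every group of donors give to every group of receivers, in a recursive order. A transfer that survives over a long period must typically use a wide connection between two machines, and a machine has room for only a few wide connections. Such transfers therefore do little to route data between the small groups that are active over short periods. The proof turns this into one inequality for each of about $\Lambda$ time scales.

### 4.2 Few Spare Ranges

THEOREM 4.2. *For all $k,s,\epsilon$ there is a moderate schedule on which every sequence of feasible layouts has overhead $\Omega(\min(k/(s+1),1/\epsilon))$.*

Here one step suffices. Almost all heights grow by the same small factor, and the old and new separators drift out of phase in whatever order the machines are placed.

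### 4.3 Comparison of the Overheads

Theorems 3.1, 3.2, 4.1 and 4.2 together answer (Q) as follows.

COROLLARY 4.1. *If $s+1\ge\epsilon k$, the optimal overhead, online or offline, is*

$$\Theta\left(\min\left(\frac{k}{s+1},\frac1\epsilon\right)+\Lambda\right).$$

*On moderate schedules this holds for all $k$, $s$ and $\epsilon$.*

Table 1: Order of the optimal overhead for large $K$.

| Number of ranges | $\epsilon\le1/k$ | $\epsilon>1/k$ |
|---|---|---|
| $k$ | $k$ | $1/\epsilon$ (moderate schedules) |
| $k+k/\log\log K$ to $k\,\mathrm{polylog}\,K$ | $\log\log k$ | $\log\log(1/\epsilon)$ |
| $kK^\gamma$, with $1/\log K\le\gamma\le1$ | $\log(2/\gamma)$ | $\log(2/\gamma)$ |

In particular, constant overhead is possible with $k\epsilon^{-\gamma}$ ranges for any fixed $\gamma>0$, however small the heights are. The indirect method uses at least of order $k/\epsilon$ bins.

## 5. SEPARATORS FROM A SAMPLE

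So far the ranks of the keys were known. Suppose now that the keys follow an unknown continuous distribution, from which we draw $N-1$ independent samples. These cut the key space into $N$ gaps. For $a=1,\dots,N$, draw $u_a$ independently and uniformly from $[(a-1)/N,a/N)$. We *realize* a layout $\varphi$ by giving the $a$-th gap to machine $\varphi(u_a)$. The same sample and the same $u_a$ are used at all times.

THEOREM 5.1. *Let $\epsilon>0$, and fix a schedule with all heights at least $\pi$. Run the algorithm of Theorem 3.1 with tolerance $\epsilon/3$ and realize its layouts. There are never more than $k+s$ ranges, and the expected overhead is $O(k/(s+1)+\Lambda)$. If*

$$N\ge\frac{1000}{\pi\epsilon^2}\ln\frac{2(k+1)}{\delta},$$

*then at any given time all loads are within $\epsilon p_i$ of $p_i$ with probability at least $1-\delta$.*

PROOF. The $u_a$ are increasing, so realization adds no ranges. The masses of the gaps are distributed as $E_a/S$, where the $E_a$ are independent standard exponentials and $S=\sum_aE_a$. Each mass has mean $1/N$. Hence the expected mass moved in a step is

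$$\frac1N\sum_a\Pr(\varphi(u_a)\ne\varphi'(u_a))=d(\varphi,\varphi').$$

Let $S_i$ be the sum of the $E_a$ with $\varphi(u_a)=i$, and let $\mu=Nq_i\ge N\pi/2$. By independence, $\mathrm E\,e^{\theta S_i}\le\exp(\mu\theta/(1-\theta))$ for $\theta<1$. Chernoff's method then gives

$$\Pr(|S_i-\mu|>\gamma\mu)\le2e^{-\mu\gamma^2/6}\qquad(0<\gamma<1).$$

The same holds for $S$ with $\mu=N$. Take $\gamma=\epsilon/9$ and a union bound. With probability at least $1-\delta$, every realized load $S_i/S$ is within $(\epsilon/3)q_i$ of $q_i$, and hence within $\epsilon p_i$ of $p_i$. □

This sample size has the same dependence on $\pi$ and $\epsilon$ as the static bound in [14, Corollary 3.1].

## 6. CONCLUSION

For exact heights, a vanishing fraction of extra ranges reduces the overhead from order $k$ to order $\log\log k$. Reducing it to a constant takes polynomially many ranges per machine. One case remains open. When $s+1<\epsilon k$ and the schedule is not moderate, we have only the bounds $\Omega(1/\epsilon)$ and $O(k/(s+1))$. Our upper bounds are amortized, and we have not optimized the constants.

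## 7. REFERENCES

[1] A. Adya et al. Slicer: Auto-sharding for datacenter applications. In *Proc. of OSDI*, 2016.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[3] M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, and N. Wein. Tight bounds for memory allocation with and without request fragmentation. arXiv:2608.28462, 2026.

[4] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert. Cost-oblivious storage reallocation. arXiv:1404.2019, 2014.

[5] A. Brinkmann, K. Salzwedel, and C. Scheideler. Compact, adaptive placement schemes for non-uniform requirements. In *Proc. of SPAA*, 2002.

[6] S. Chaudhuri, R. Motwani, and V. Narasayya. Random sampling for histogram construction: How much is enough? In *Proc. of SIGMOD*, 1998.

[7] M. Farach-Colton, W. Kuszmaul, N. Sheffield, and A. Westover. A nearly quadratic improvement for memory reallocation. arXiv:2405.12152, 2024.

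[8] P. Ganesan, M. Bawa, and H. Garcia-Molina. Online balancing of range-partitioned data with applications to peer-to-peer systems. In *Proc. of VLDB*, 2004.

[9] C. Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417, 2026.

[10] D. Karger et al. Consistent hashing and random trees. In *Proc. of STOC*, 1997.

[11] A. Miranda et al. Random slicing: Efficient and scalable data placement for large-scale storage systems. *ACM Trans. on Storage*, 10(3), 2014.

[12] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 35(4), 2006.

[13] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4(3), 1975.

[14] D. Vasudevan and M. Vojnović. Random sampling for data intensive computations. Technical Report MSR-TR-2009-8, Microsoft Research, 2010.

## APPENDIX

We write $x_+=\max(x,0)$.

### Proof of Lemma 3.1

Let $\rho=Y-Z$. While some $|\rho_u|>2w$, choose $v$ with $\rho_v$ of the opposite sign. Such a $v$ exists because the coordinates sum to zero. Add $w\,\mathrm{sign}(\rho_u)$ to $Z_u$ and subtract the same amount from $Z_v$.

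Consider $\Phi=\sum_v(|\rho_v|-w)_+$, which is initially zero. Each correction lowers the term of $u$ by $w$ and does not raise the term of $v$. The changes of $Y$ raise $\Phi$ by at most $\mathrm{var}(Y)$ in total. So there are at most $\mathrm{var}(Y)/w$ corrections, and each changes $Z$ by $2w$ in $\ell_1$ norm. □

### Proof of Lemma 3.2

For $z\in T\cap T'$, let $a=|T\cap[0,z)|$ and $a'=|T'\cap[0,z)|$. Then $|a-a'|\le|T\triangle T'|$. If $\psi(a)\ne\psi'(a')$, then either $\psi(a)\ne\psi'(a)$, or $a$ is within $|T\triangle T'|$ of the right end of a piece of $\psi'$. The map $z\mapsto a$ preserves length on $T$, and the claim follows. □

### Proof of Lemma 3.3

*Large and small machines.* Initially call machine $i$ large if $p_i\ge3/(8k)$, and small otherwise. A large machine becomes small when $p_i<1/(4k)$, and a small one becomes large when $p_i>1/(2k)$. Thus each large machine has height at least $1/(4k)$, and together they have height at least $1/2$.

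Let $x\in\mathbb R^{2k}$ contain the pair $(p_i,0)$ for a large machine and $(0,p_i)$ for a small one. A switch adds at most $1/k$ to $\mathrm{var}(x)$ beyond the change of $p_i$ itself. Each switch requires $p_i$ to have varied by at least $1/(8k)$ since the previous switch or the start. Hence $\mathrm{var}(x)\le9V$.

*Holding tokens.* Fix $n$ groups of at most $g$ machines each. Let $\ell_a$ be the total height of the large machines in group $a$, and let $h_a$ be the number of tokens that the group holds. Its *slack* is $\ell_a-h_a\tau$. The slacks sum to at least $1/2-n\tau=3n\tau$, so the largest slack is at least $3\tau$.

Initially, deal the tokens one at a time to a group of largest slack. Whenever a group has negative slack, move its most recently acquired token to a group of largest slack.

The potential $\sum_a(h_a\tau-(\ell_a-\tau)_+)_+$ is initially zero. A move lowers the term of the sender by $\tau$ and leaves the term of the recipient at zero. Changes of the heights raise the potential by at most $\mathrm{var}(x)$ in total. So there are at most $9V/\tau$ moves.

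*The strips.* Let $\Psi_a$ list the large machines of group $a$ in index order, and then its small machines in index order, each with length $p_i$. The $u$-th token held by the group is the part of $\Psi_a$ over $[(u-1)\tau,u\tau)$. Remainder $a$ is the part after the last token.

Properties (a) and (b) are immediate. Slacks are nonnegative, so tokens contain only large machines, which gives (c). By (1), the distances between successive versions of the $\Psi_a$ sum to at most $2g\,\mathrm{var}(x)$. In addition, each move replaces one token and shifts two remainders by $\tau$. This adds at most $(2g+1)\tau$ to the distances and $2\tau$ to the variation of the remainder lengths, which gives (d). □

### Proof of Theorem 3.2

If $\epsilon k<32$, use a fixed order, which has overhead at most $k$. Otherwise multiply all lengths by $k$, so that the heights lie in $[1/2,2]$. Cut the space into $\lfloor\epsilon k/32\rfloor$ zones of equal length $A\in[32/\epsilon,64/\epsilon]$.

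Each machine is assigned to one zone. Let $e_c$ be the total height in zone $c$ minus $A$, so that $\sum_ce_c=0$. Initially, assign each machine to the zone that contains its left endpoint in an exact fixed-order layout. Then $|e_c|\le2$.

While some $|e_c|>4$, choose a zone whose excess has the opposite sign, and move one machine from the overfull zone of the two to the other. The potential $\sum_c(|e_c|-2)_+$ starts at zero, rises by at most $V$ in total, and falls at each move by at least the height moved. So the total height moved is at most $V$.

Within each zone, lay the machines out in index order with lengths proportional to their heights. The relative error is at most $4/(A-4)\le\epsilon$.

Regard a machine that is absent from a zone as having height zero there. If the heights in a zone change by $x$ in $\ell_1$ norm during a step, each of its $O(A)$ separators moves by at most $2xA/(A-4)\le3x$. Over all zones and steps, the quantities $x$ sum to at most $3V$. The movement is therefore $O(AV)=O(V/\epsilon)$. □

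### A Constant Lower Bound

Multiply all lengths by $k$. In each of $\lfloor k/2\rfloor$ disjoint pairs of machines, exchange the heights $1/2$ and $3/2$. In each pair, one load falls from at least $9/8$ to at most $5/8$, and the variation is 2. So the overhead is at least $1/4$. It therefore suffices to prove Theorems 4.1 and 4.2 when the expressions in their bounds exceed a constant.

### Proof of Theorem 4.1

Let $J=\lfloor\log(\tfrac1{14}\log_rK)\rfloor$. We may assume $J\ge1$, and we show that the overhead is at least $J/512$. Put $b=\lceil32r\rceil$, so that $64\le b\le r^7$, and define

$$b_j=b^{2^{j-1}},\qquad N_j=b_1b_2\cdots b_j=b_{j+1}/b,\qquad N_0=1.$$

Then $N_J\le\sqrt K/64$. In particular,

$$N_J\le k/2,\qquad \epsilon\le\frac1{4096N_J^2}. \tag{5}$$

*The schedule.* Multiply all lengths by $k$, and start with all heights equal to 1. Let $h=N_J\lfloor k/(2N_J)\rfloor\ge k/4$. Choose $h$ machines as *donors* and $h$ others as *receivers*. Split the donors into $N_J$ equal groups, named by the strings in $\prod_{j=1}^J\{1,\dots,b_j\}$. Do the same for the receivers.

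There is one step for each pair consisting of a donor group and a receiver group. In that step each of these donors loses $1/(2N_J)$, and each of these receivers gains as much.

A *block of level $j$* consists of the steps whose two names have a given pair of prefixes of length $j$. The machines with these prefixes are *active* in the block. The blocks form a tree, and we order the steps so that every block is an interval of time.

There are $N_j^2$ blocks of level $j$. During one of them, each of its $h/N_j$ active donors loses $1/(2N_j)$, and each active receiver gains as much. All heights stay in $[1/2,3/2]$, and $V=h$.

*Moves and their origins.* Fix any feasible layouts. A *move of level $j$* is a pair $(z,B)$, where $B$ is a block of level $j$ and the point $z$ has different owners at the start and at the end of $B$. We measure sets of moves by length in $z$, summed over $B$. Let $D_j$ be the measure of the moves of level $j$. Then $D_J$ is the total movement.

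For $j\ge1$, call $(z,B)$ *inherited* if it is the only level-$j$ move of $z$ inside the parent block $B'$. In that case $(z,B')$ is also a move, from the same machine to the same machine. All other moves, including those of level 0, are *fresh*. Let $F_j$ be the measure of the fresh moves of level $j$.

Suppose that $z$ makes $m$ moves in the children of $B'$. Then it makes at most $\min(m,1)$ moves in $B'$ itself, and at most $2(m-\min(m,1))$ of its $m$ moves are fresh. Hence $F_j\le2(D_j-D_{j-1})$. Since $F_0=D_0$,

$$\sum_{j=0}^JF_j\le2D_J. \tag{6}$$

Starting from any move, pass to the parent for as long as the move is inherited. The fresh move at which this stops is its *origin*. A move has at most one inherited child, so distinct moves of one level have distinct origins. In particular, the level-$j$ moves with an origin on level $i$ have measure at most $F_i$.

*Thin and thick pairs.* Let $\Delta_i=b_{i+1}^3=b^{3\cdot2^i}$. Call an ordered pair of machines $(u,v)$ *thick* in a level-$i$ block if the points owned by $u$ at its start and by $v$ at its end have length at least $2/\Delta_i$. Call it *thin* otherwise. Loads are below 2, so each $u$ begins at most $\Delta_i$ thick pairs in the block.

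The common refinement of two layouts has at most $2(k+s)\le8rh$ intervals. So at most $8rh$ pairs have positive length in a block. Over all levels, the moves along thin pairs therefore have measure at most

$$\sum_{i\ge0}N_i^2\cdot8rh\cdot\frac2{\Delta_i}=\frac{16rh}{b^2}\sum_{i\ge0}\frac1{b_{i+1}}\le\frac h8. \tag{7}$$

*Paths.* Fix $1\le j\le J$ and a block $B$ of level $j$. Let $B_i$ be its ancestor on level $i$, with $B_j=B$. The moves $(z,B)$ define a flow on the machines: arc $(u,v,i)$ carries the moves from $u$ to $v$ whose origin is on level $i$. Give this arc the *price* $2^i$, and call it thin if $(u,v)$ is thin in $B_i$.

By the flow decomposition theorem [2], this flow is a sum of weighted directed paths and cycles. The paths that start at a machine have total weight equal to the positive part of its net outflow. The paths that end there have total weight equal to the positive part of its net inflow.

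The net outflow of a machine is the decrease of its load, which is within $3\epsilon$ of the decrease of its height. So, by (5), the paths from any one donor weigh at most $1/N_j$.

Call a path *useful* if it leads from an active donor to an active receiver. The paths from active donors weigh at least $h/(2N_j^2)-3\epsilon k$. The paths that end outside the active receivers weigh at most $3\epsilon k$. By (5), the useful paths weigh at least $3h/(8N_j^2)$. Summed over all blocks of level $j$, they weigh at least $3h/8$.

*Few useful paths are cheap.* Let $X=2^j/16$. Call a path *cheap* if it has no thin arc and its total price is at most $X$. Such a path uses only arcs with $i<j$.

For a machine $u$, let $W(u)$ be the set of machines that can be reached from $u$ by a nonempty sequence of thick pairs of $B_0,\dots,B_{j-1}$ of total price at most $X$, where a pair of $B_i$ has price $2^i$. This set contains the end of every cheap path from $u$. It depends only on $u$ and the parent block $B_{j-1}$.

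There are at most $2^X$ sequences of positive integers with sum at most $X$. A given sequence of prices $2^{i_1},2^{i_2},\dots$ allows at most $\Delta_{i_1}\Delta_{i_2}\cdots\le b^{3X}$ endpoints. Hence $W(u)$ has at most $b^{4X}=\sqrt{b_j}$ elements.

A donor $u$ that is active in $B_{j-1}$ is active in $b_j$ of its children. These children have disjoint sets of active receivers, so at most $\sqrt{b_j}$ of them contain a cheap useful path from $u$. Summing over parents and donors, the cheap useful paths of level $j$ weigh at most

$$N_{j-1}^2\cdot\frac h{N_{j-1}}\cdot\frac{\sqrt{b_j}}{N_j}=\frac h{\sqrt{b_j}}\le\frac h8.$$

*Adding the levels.* By (7) and the distinctness of origins, the paths of level $j$ that contain a thin arc weigh at most $h/8$. So paths of total weight at least $3h/8-h/8-h/8=h/8$ have price greater than $X$. On the other hand, the arcs of price $2^i$ carry total flow at most $F_i$. Therefore

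$$\sum_{i=0}^j2^iF_i\ge\frac h8\cdot\frac{2^j}{16}\qquad(1\le j\le J).$$

Divide by $2^j$ and sum over $j$. With (6), this gives

$$\frac{hJ}{128}\le\sum_{i=0}^JF_i\sum_{j\ge i}2^{i-j}\le4D_J.$$

Since $V=h$, the overhead is at least $J/512$. □

### Proof of Theorem 4.2

Let $G=\min(k/(s+1),1/\epsilon)$. We may assume $G\ge580$. Put $m=\lceil144k/G\rceil$ and $\eta=m/k$. Then

$$144(s+1)\le m\le145k/G,\qquad144\epsilon\le\eta\le1/4.$$

Multiply all lengths by $k+m$. In the first height vector, $m$ machines have height 2 and the others have height 1. In the second, all machines have height $1+\eta$. This schedule is moderate, and $V\le2m$. Let $\varphi$ and $\varphi'$ be feasible for the two vectors. We show that $d(\varphi,\varphi')\ge k/192$, which gives overhead at least $k/(384m)=\Omega(G)$.

*Clean runs.* Call a machine *split* in a layout if it has more than one range. Every machine has a range, so the split machines own at most $2s$ ranges in each layout.

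Let $w=\lceil2/\eta\rceil$, so that $8\le w\le3/\eta$. Choose $\lfloor k/w\rfloor\ge m/3-1$ disjoint runs, each of $w$ consecutive ranges of $\varphi'$. Discard the runs that contain a range of a machine split in $\varphi'$. There are at most $2s$ of these.

The remaining runs are longer than 3, so any range of $\varphi$ meets at most two of them. Discard those that meet a $\varphi$-range of a machine split in $\varphi$. There are at most $4s$ of these. At least $m/3-1-6s\ge m/6$ runs remain, and we call them *clean*.

*The cost of a clean run.* Let $x_0<\dots<x_w$ be the endpoints of its ranges. Each of these ranges is the whole load of a machine, so

$$|x_a-x_0-a(1+\eta)|\le2w\epsilon.$$

The ranges of $\varphi$ that meet the run are also whole loads, of machines with integer heights. Their lengths sum to at most $2w+6\le3w$, so their heights sum to at most $4w$. If $y$ is their leftmost endpoint, all their endpoints therefore lie within $4w\epsilon$ of $y+\mathbb Z$.

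Let $1\le a\le w-1$. If $x_a$ is within $1/8$ of a separator of $\varphi$, then $x_0-y+a\eta$ is within $1/8+6w\epsilon\le1/4$ of an integer.

The numbers $x_0-y+a\eta$ have spacing $\eta$ and span a length $(w-2)\eta\ge3/2$. Their span thus contains an interval $(i+\frac14,i+\frac34)$ with $i$ an integer. At least $1/(2\eta)-1\ge1/(4\eta)$ of them lie in that interval.

For each such $a$, the interval $(x_a-\frac18,x_a+\frac18)$ has a single owner in $\varphi$, while its two halves have different owners in $\varphi'$. So at least $1/8$ of length changes owner there. These intervals are disjoint and lie inside the run. Summing over the clean runs,

$$d(\varphi,\varphi')\ge\frac m6\cdot\frac1{4\eta}\cdot\frac18=\frac k{192}.\qquad\square$$
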